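# Benign Overfitting in Deep ReLU Networks beyond Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove benign overfitting for fully connected ReLU networks of any depth outside the lazy regime. All layers are trained with the logistic loss on a two-cluster mixture whose labels are flipped at any rate $\eta<1/2$. The network has a large constant input coordinate and a paired Gaussian initialization of arbitrary scale. Its width need not grow with the sample size $n$ or the dimension $d$. From some finite time onward, every gradient flow interpolates the noisy labels and has test error close to $\eta$, while the norm of every layer diverges and the layers after the first become nearly rank one. The error bound is explicit, needs no log-concavity, and has the same order as that of the linear maximum-margin classifier. The proof shows that the network reaches and keeps almost the full margin of the hard-margin SVM, and that every Lipschitz predictor with such a margin generalizes.

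## 1 Introduction

A classifier overfits benignly when it fits corrupted training labels exactly and still predicts almost as well as the Bayes rule. On high-dimensional mixtures, this is well understood for linear classifiers (Chatterji and Long, 2021; Hashimoto et al., 2025) and has been established for several two-layer models (Frei et al., 2022; Xu and Gu, 2023; Karhadkar et al., 2024).

For deep ReLU networks, Zhu et al. (2023, Theorem 1) bound the test error after one pass of SGD with step size $\alpha$ by
$$\eta+\exp\Big(-\lambda\,\Theta\big(n\alpha(1-2\eta)C_N/\mathrm{Lip}_f\big)^2\Big).$$
Their analysis keeps the weights in a small ball around initialization. It also assumes $\lambda$-strongly log-concave clusters and a gap $C_N$ between same-class and cross-class values of the neural tangent kernel. The Lipschitz constant of the trained network remains in the bound. Small training loss is proved separately, with another step size and a width polynomial in $n$. They leave two problems open: non-lazy training, and distributions that are not log-concave.

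We address both problems, for a network with a bias coordinate and a paired initialization. Interpolation and generalization hold for the same weights, and they persist however long training continues.

### 1.1 Contributions and technical challenges

- Theorem 1 gives benign overfitting at every depth $L$, every noise rate $\eta<1/2$ and every initialization scale. Width $2\log_2(L/\delta)$ suffices for confidence $1-O(\delta)$.
- For sub-Gaussian clusters centered at $\pm\mu$, the test error is at most $\eta+2e^{-\Lambda/C}$, where
$$\frac1\Lambda\asymp\frac1{(1-2\eta)^2}\Big(\frac d{n\|\mu\|^4}+\frac1{\|\mu\|^2}+\frac{\eta n}d\Big).$$
This bound involves neither the depth, the width, nor a property of the trained network. With balanced labels it requires only $d\gtrsim n\gtrsim\log(1/\delta)$ and $n\|\mu\|^4\gtrsim d$.
- Lemmas 1 and 2 show that, on any separable sample with roughly balanced labels, the normalized margin of the network eventually stays above any prescribed fraction, less than one, of the SVM margin.

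**Technical challenges.** Far from initialization we cannot follow the activation patterns, so we control only the normalized margin, which is monotone. Our generalization argument needs this margin to be almost optimal when $\eta$ is near $1/2$ or the signal is weak. We obtain such a margin from a symmetry. The constant coordinate and the data travel through orthogonal subspaces of each layer, which keeps the activation pattern fixed while the weights grow by a large factor.

The second difficulty is that, under a weak signal, the output at a test point is much smaller than at a training point. A second-order perturbation argument provides the accuracy needed to reach the threshold $n\|\mu\|^4\asymp d$.

### 1.2 Related work

**Benign overfitting.** Hashimoto et al. (2025) obtain the three-term rate above for the linear maximum-margin classifier. Frei et al. (2022) treat two-layer smooth leaky networks with small $\eta$ and $d\gtrsim\max\{n\|\mu\|^2,n^2\log n\}$. Xu and Gu (2023) extend that analysis to ReLU.

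The closest argument to ours is that of Karhadkar et al. (2024), from whom we take the idea of deducing benign overfitting from approximate margin maximization. They reach $d\gtrsim n$ for two-layer leaky networks with the hinge loss, assuming small $\eta$ and $\eta n\|\mu\|^2\gtrsim d$, and they ask about deeper architectures. Tikhomirov (2026) shows that deep leaky networks learn Gaussian mixtures at nearly optimal separation. That result uses fresh samples and stays near initialization, so it does not concern interpolation.

**Margins of homogeneous networks.** Margin monotonicity is due to Lyu and Li (2020), and Lemma 1 is a layerwise form of their result. It does not by itself yield an optimal margin (Vardi et al., 2022). For two layers, Lyu et al. (2021) and Telgarsky (2023) establish a good margin in an early phase and carry it to late times. Our analysis of the early phase uses the balancedness and alignment of deep linear networks (Arora et al., 2018; Ji and Telgarsky, 2019).

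## 2 Problem Settings

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\hat{\mathbb E}$ for an average over the training sample. The ReLU is $\phi(x)=x_+=\max\{x,0\}$. The function $\operatorname{sgn}$ takes values in $\{\pm1\}$.

### 2.2 Network

The network has depth $L\ge2$ and even width $m$:
$$h_0=\bar x:=(B,x)\in\mathbb R^{1+d},\qquad h_l=\phi(W_lh_{l-1})\quad(1\le l<L),\qquad f(x;W)=W_Lh_{L-1}.$$
The constant $B>0$ gives the first layer a bias.

**Initialization.** Fix any $\sigma_1,\dots,\sigma_L>0$ and split each hidden layer into two halves. Set
$$W_1=\begin{pmatrix}w&0\\w&0\end{pmatrix},\qquad W_l=\begin{pmatrix}A_l&A_l'\\A_l'&A_l\end{pmatrix}\quad(1<l<L),\qquad W_L=(w'^\top,-w'^\top).$$
Here $w,w'\in\mathbb R^{m/2}$. The entries of $w,A_l,A_l',w'$ are independent, with law $\mathcal N(0,\sigma_l^2)$ in layer $l$. The weights acting on $x$ start at zero. The pairing is a version of the doubling trick of Chizat et al. (2019).

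### 2.3 Optimization algorithm

Let $\ell(z)=\log(1+e^{-z})$ and $g=-\ell'$. Put
$$\hat L(W)=\sum_{i=1}^n\ell(y_if(x_i;W)),\qquad g_i=g(y_if(x_i;W)).$$
Let $\mathcal G_i(W)$ be the convex hull of the back-propagated gradients of $f(x_i;W)$, where $\phi'(0)\in\{0,1\}$ is chosen separately at each neuron. A *gradient flow* is a locally Lipschitz curve satisfying
$$\dot W\in\sum_i g_iy_i\,\mathcal G_i(W)\quad\text{for almost every }t.$$
Such curves exist for all time (Appendix A), and our results apply to all of them.

We also consider SGD with step size $\alpha$, in which each epoch visits every example once.

## 3 Main Results on Binary Classification

### 3.1 Data generation process

Draw a clean label $\tilde y$ uniformly from $\{\pm1\}$ and an independent vector $z\in\mathbb R^d$. Set $x=\tilde y\mu+z$, where $\mu\ne0$. The observed label $y$ equals $-\tilde y$ with probability $\eta<1/2$, independently of $(\tilde y,z)$, and equals $\tilde y$ otherwise.

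The training sample is either i.i.d. or *stratified*, meaning that $n/2$ examples are drawn conditionally on each value of $y$. Define
$$\tau=\mathbb E\|z\|^2,\qquad s=\frac{n\|\mu\|^2}{\tau},\qquad \rho=1-2\eta,\qquad \Lambda=\frac{\rho^2\|\mu\|^2s}{(1+s)\,(1+4\eta(1-\eta)s)}.$$
The tails of $z$ enter through
$$\Psi(r)=\sup_{\|V\|\le1}\mathbb P(\|Vz\|\ge r),$$
where $V$ ranges over matrices with $d$ columns.

### 3.2 Assumptions

Fix a slack $\vartheta\in(0,1)$ and $\delta\in(0,1)$. Let $c=c(\eta,\vartheta)\le1/30$ be the small constant chosen in Section 3.4, and put $\varepsilon=c\min\{1,s\}$.

**Assumption 1.** With probability at least $1-\delta$, the matrix $N=[\,\mu/\|\mu\|,\ z_1/\sqrt\tau,\dots,z_n/\sqrt\tau\,]$ satisfies
$$\|N^\top N-I\|_{\rm op}\le\varepsilon.\tag{1}$$

**Assumption 2.** We have $n\ge2\varepsilon^{-2}\log(6/\delta)$ for an i.i.d. sample, or $n\ge2c^{-2}\log(6/\delta)$ for a stratified sample.

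By Hoeffding's inequality, Assumption 2 gives, with probability at least $1-\delta$,
$$|\hat{\mathbb E}y|\le\varepsilon,\qquad|\hat{\mathbb E}\tilde y|\le c,\qquad|\hat{\mathbb E}y\tilde y-\rho|\le c.\tag{2}$$

**Remark.** Assumption 1 allows discrete and heavy-tailed laws. Suppose the coordinates of $z$ are independent and centered, with unit variance and fourth moments at most $m_4$. Then $\mathbb E\|N^\top N-I\|^2\le(n^2+(m_4+2)n)/d$, so the assumption holds once this is at most $\delta\varepsilon^2$. In this case $\Psi(r)\le r^{-2}$.

### 3.3 Theoretical guarantees

**Theorem 1.** *Let $m\ge2\log_2(L/\delta)$ and let Assumptions 1 and 2 hold. There is a deterministic $B_0$ such that, for $B\ge B_0$, the following holds with probability at least $1-4\delta$. For some finite $T$, every gradient flow satisfies, at all times $t\ge T$:*

1. *Interpolation: $y_if(x_i;W(t))>0$ for all $i$, and $\hat L(W(t))\to0$.*
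2. *Generalization:*
$$\mathbb P_{(x,y)}\big(y\ne\operatorname{sgn}f(x;W(t))\big)\le\eta+(1-2\eta)\,\Psi\big((1-\vartheta)\sqrt\Lambda\big).$$
3. *Non-lazy training: $\|W_l(t)\|\to\infty$ for every $l$, and $\|W_l(t)\|^2\le(1+\vartheta)\|W_l(t)\|_{\rm op}^2$ for $l\ge2$.*

*Moreover, there is a constant $K$, depending only on $\eta,\vartheta,\delta,L,m$ and the $\sigma_l$, such that if $\tau\ge Kn\log^3(4n)$ one may take $B_0=(2+1/s)^K(\|\mu\|+\sqrt\tau)$.*

The next corollary treats the cluster model of Zhu et al. (2023) with log-concavity removed.

**Corollary 1.** *Let $z$ have independent centered coordinates of sub-Gaussian norm at most one, with $\tau\ge\kappa d$. For a large enough $C=C(\eta,\vartheta,\kappa)$, suppose that*
$$n\ge C\log(6/\delta),\qquad d\ge Cn,\qquad n\|\mu\|^4\ge Cd.$$
*For an i.i.d. sample, suppose also that $n^3\|\mu\|^4\ge Cd^2\log(6/\delta)$. Then Theorem 1 applies, and the test error is at most $\eta+2e^{-(1-\vartheta)^2\Lambda/C_0}$ for an absolute constant $C_0$. If $z\sim\mathcal N(0,I_d)$, it is at most*
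$$\eta+\exp\Big(-\tfrac12\big((1-\vartheta)\sqrt\Lambda-1\big)_+^2\Big).$$

**Corollary 2 (SGD).** *On the event of Theorem 1, for every $T'\ge T$ and all sufficiently small $\alpha$, SGD interpolates and satisfies the bound in item 2 at every step $k$ with $\alpha k/n\in[T,T']$. There is also a step-size schedule with infinite sum, depending on the run, for which this holds at all sufficiently late steps.*

**Remark (the rate).** For fixed $\eta$ and $s\le1$, Corollary 1 has exponent $\Lambda\asymp n\|\mu\|^4/d$. This is the minimax-optimal order, attained for two layers by Frei et al. (2022). The extra condition for i.i.d. samples controls the intercept caused by label imbalance. It follows from the other conditions when $d\log(6/\delta)\le n^2$.

**Remark (the role of $B$).** When $s\gtrsim1$, the explicit $B_0$ is a constant multiple of the typical input norm. It makes the network affine on the sample up to time $T$. This phase always ends: for every admissible $B$, some preactivation at a training point reaches zero in finite time (Appendix B.4). The theorem covers the whole trajectory after that point as well.

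### 3.4 Proof of Theorem 1

Let $R=\max_i\|x_i\|$. The hard-margin SVM has margin
$$\gamma=\max_{\|\theta\|=1,\ v\in\mathbb R}\ \min_i y_i(\langle\theta,x_i\rangle+v).$$
For the network, define the smoothed margin, the product of norms, and the normalized margin:
$$M=\ell^{-1}(\hat L),\qquad\Pi=\prod_{l=1}^L\|W_l\|,\qquad\Gamma=M/\Pi.$$
Then $M\le\min_iy_if(x_i;W)$, and $f$ is $\Pi$-Lipschitz in $x$.

The first lemma says that a positive normalized margin is never lost.

**Lemma 1.** *If $M(T)>0$ along a gradient flow, then $\Gamma$ and all $\|W_l\|$ are nondecreasing on $[T,\infty)$. Moreover $\hat L\to0$ and every $\|W_l\|\to\infty$.*

The second says that the flow almost reaches the SVM margin.

**Lemma 2.** *With probability at least $1-L2^{-m/2}$, the initialization has the following property. Take any sample with $\gamma>0$ in which each label occurs at least $n/3$ times. There is $K$, depending only on the sample and $W(0)$, such that for all $\xi\in(0,\frac12]$ and $B\ge\xi^{-K}R$, all gradient flows satisfy*
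$$\Gamma(T)\ge(1-\xi)\gamma$$
*at a common finite time $T$. Furthermore, there is $K_0$, depending only on $W(0)$, such that $K=K_0$ works whenever $\gamma\ge K_0\log^{3/2}(4n)$.*

The third turns a nearly optimal margin into a margin at the cluster centers. Let $(u,v)$ attain
$$Q=\min_{u,v}\ \Big\{u^2/s+\hat{\mathbb E}(y-v-u\tilde y)^2\Big\}.\tag{3}$$

**Lemma 3.** *Assume (1) and (2). Then $\gamma>0$ and $(1-\varepsilon)/\gamma^2\le nQ/\tau$. Let $\psi(x)=F(Vx)$, where $F$ is 1-Lipschitz and $y_i\psi(x_i)\ge1$ for all $i$. Then $(1+\varepsilon)\|V\|^2\ge nQ/\tau$. If in addition $\|V\|^2\le(1+\varepsilon^2)/\gamma^2$, then*
$$\min\{\psi(\mu),-\psi(-\mu)\}\ \ge\ u-|v|-\begin{cases}50\,\varepsilon,&s\le1/10,\\4\sqrt\varepsilon,&s>1/10.\end{cases}$$

*Proof of Theorem 1.* Work on the events (1), (2) and that of Lemma 2. On them $R\le\|\mu\|+\sqrt{2\tau}$, and $\gamma^2\ge\tau/(2n)$ because $Q\le1$.

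Apply Lemma 2 with $\xi=\varepsilon^2/8$. Its constant $K$ is finite, so it lies below a deterministic number outside a further event of probability $\delta$. This defines $B_0$. Using $K_0$ in the same way gives the explicit $B_0$.

By Lemma 1, $\Gamma(t)\ge(1-\xi)\gamma$ for all $t\ge T$. This proves item 1 and the divergence in item 3. From here on we use only
$$\Gamma(W)\ge(1-2\xi)\gamma.\tag{4}$$

Let $W_1^x$ consist of the last $d$ columns of $W_1$. Put
$$\psi=f/M,\qquad V=M^{-1}\Big(\prod_{l\ge2}\|W_l\|\Big)W_1^x.$$
Then $\psi(x)=F(Vx)$ with $F$ 1-Lipschitz, and $y_i\psi(x_i)\ge1$. By (4), $\|V\|^2\le\Gamma^{-2}\le(1+\varepsilon^2)/\gamma^2$.

The same representation holds with $\|W_l\|_{\rm op}$ in place of $\|W_l\|$ for $l\ge2$. The lower bound of Lemma 3, applied to that representation, gives
$$\prod_{l\ge2}\frac{\|W_l\|^2}{\|W_l\|_{\rm op}^2}\le\frac{(1+\varepsilon^2)(1+\varepsilon)}{1-\varepsilon}\le1+3\varepsilon.$$
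This proves item 3 when $c\le\vartheta/3$.

For item 2, set
$$u_*=\frac{\rho s}{1+s},\qquad Q_*=1-\rho u_*=\frac{1+4\eta(1-\eta)s}{1+s},$$
so that $\Lambda=u_*^2\tau/(nQ_*)$. Solving (3) and using (2), we get for small $c$
$$u=\frac{\hat{\mathbb E}y\tilde y-\hat{\mathbb E}y\,\hat{\mathbb E}\tilde y}{1/s+1-(\hat{\mathbb E}\tilde y)^2}\ge\Big(1-\frac{2c}\rho\Big)u_*,\qquad|v|=|\hat{\mathbb E}y-u\hat{\mathbb E}\tilde y|\le\varepsilon+cu.$$
Also $\varepsilon\le2cu_*/\rho$, and $\sqrt\varepsilon\le11\sqrt c\,u_*/\rho$ when $s>1/10$. For small $c$, Lemma 3 therefore gives
$$\min\{\psi(\mu),-\psi(-\mu)\}\ge(1-\vartheta/2)u_*.$$

Evaluating (3) at $(u_*,0)$ gives $Q\le Q_*+2|\hat{\mathbb E}y\tilde y-\rho|$. The last term vanishes if $\eta=0$. If $\eta>0$, it is at most $2c$, while $Q_*\ge4\eta(1-\eta)$. Hence, for small $c$,
$$\|V\|\le(1+\vartheta/2)\sqrt{nQ_*/\tau}.$$

A test point satisfies $\tilde y\psi(x)\ge\tilde y\psi(\tilde y\mu)-\|Vz\|$. So $\operatorname{sgn}f(x)\ne\tilde y$ forces $\|Vz\|\ge(1-\vartheta)\sqrt\Lambda\,\|V\|$. The test error equals $\eta+(1-2\eta)\mathbb P(\operatorname{sgn}f(x)\ne\tilde y)$, and item 2 follows. ∎

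## 4 Conclusion and limitations

Benign overfitting in deep ReLU networks does not require lazy training, large width or log-concave clusters. In our setting, training controls the Lipschitz constant relative to the margin, and the resulting error bound is independent of depth.

Theorem 1 does not contain the theorem of Zhu et al. (2023) as a special case. It uses the constant coordinate and the paired initialization, and Assumption 1 forces $d>n$. We do not quantify $T$, the SGD step size, or the dependence of $K$ on the architecture. Bias-free networks with fully independent initialization are not covered.

## Appendix A. Proof of Lemma 1

Along a locally Lipschitz curve, at almost every time, every preactivation and its image under $\phi$ are differentiable. At such a time, a preactivation equal to zero has derivative zero. Hence $\frac d{dt}f(x_i;W)=\langle Z,\dot W\rangle$ for every $Z\in\mathcal G_i(W)$. Each block of $Z$ also satisfies $\langle Z_l,W_l\rangle=f(x_i;W)$. Along a gradient flow this gives
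$$\frac{d\hat L}{dt}=-\|\dot W\|^2,\qquad\dot M=\frac{\|\dot W\|^2}{g(M)},\qquad\langle\dot W_l,W_l\rangle=\chi:=\sum_ig_iy_if(x_i;W).\tag{5}$$
In particular, the differences $\|W_l\|^2-\|W_k\|^2$ are constant, and
$$\|W(t)-W(0)\|^2\le t\,\hat L(W(0)).\tag{6}$$
The maps $\mathcal G_i$ are upper semicontinuous with nonempty compact convex values, so solutions exist locally (Aubin and Cellina, 1984, Chapter 2). By (6), they extend to all times.

Since $g=1-e^{-\ell}$ and $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$, we have $\sum_ig_i\ge g(M)$. For $t\ge T$ we have $M>0$, and hence $\chi\ge g(M)M>0$. So all layer norms increase. By Cauchy–Schwarz,
$$\frac{\|\dot W_l\|^2}{g(M)M}\ge\frac{\chi^2}{g(M)M\|W_l\|^2}\ge\frac{\chi}{\|W_l\|^2}=\frac d{dt}\log\|W_l\|.\tag{7}$$
Summing over $l$ shows that $\Gamma$ is nondecreasing.

Suppose $M$ were bounded. Then $\Pi=M/\Gamma$ and all layer norms would be bounded. So $\dot M\ge g(M)M^2/\|W_L\|^2$ would be bounded away from zero, a contradiction. Thus $M\to\infty$ and $\hat L\to0$. Finally, $M\le\Pi\max_i\|\bar x_i\|$ and the squared norms differ by constants, so every norm diverges. ∎

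## Appendix B. Proof of Lemma 2

Feed the input $e_0=(1,0)$ to the initial network. In each hidden layer the two halves of the preactivation coincide. Given a nonzero previous layer, each half consists of independent nondegenerate centered Gaussians. So with probability at least $1-L2^{-m/2}$, no preactivation is zero and every layer has a positive one. Let $D_l$ be the diagonal 0–1 matrix marking the positive ones, and set $D_0=I$, $D_L=1$.

For any $W$, define
$$H_0=I,\quad H_l=D_lW_lH_{l-1},\qquad b_L=1,\quad b_l=D_lW_{l+1}^\top b_{l+1},\qquad\bar\theta=(\theta_0,\theta)=W_1^\top b_1.$$
The $D_l$ depend only on $w$ and the sums $A_l+A_l'$. These are independent of $w'$ and the differences $A_l-A_l'$. At initialization, $b_1$ has opposite halves, obtained from $w'$ by applying the masks and the matrices $(A_l-A_l')^\top$. Hence $b_1(0)\ne0$ almost surely, and $\bar\theta(0)=0$.

We first study gradient flow for the *linear* network $\langle\bar\theta,\bar x\rangle$, and then show in B.3 that the ReLU flow agrees with it up to time $T$. The linear flow is
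$$\dot W_l=b_l(H_{l-1}q)^\top,\qquad q=(q_0,q_x)=\sum_ig_iy_i\bar x_i.$$
Appendix A applies to it unchanged. Put $a=\|W_1\|$, and let $p(t)=\int_0^t\|\dot W\|$ be the path length.

Assume $B\ge R$. The SVM intercept has absolute value at most $R$. So some unit vector $\bar w$ satisfies
$$y_i\langle\bar w,\bar x_i\rangle\ge\gamma_B:=\gamma/\sqrt{1+R^2/B^2}\ge\gamma/2\quad\text{for all }i.$$
Together with $\|\dot W_1\|=\|b_1\|\|q\|$ and (5), this gives
$$\|q\|\ge\gamma_B\,g(M),\qquad\dot p\ge\|b_1\|\|q\|,\qquad\dot M\ge\tfrac\gamma2\|b_1\|\dot p.\tag{8}$$
The definition of $\gamma$ gives
$$M\le\gamma\|\theta\|\le\gamma\|b_1\|a\le\gamma\Pi.\tag{9}$$
By (8), $p$ cannot stay bounded while $\|b_1\|$ stays bounded away from zero. Hence the path lengths used below are reached in finite time.

The constant $K$ may increase from line to line, and never depends on $B$ or $\xi$. In the large-margin case it depends only on $W(0)$. In the general case it may also depend on the sample.

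### B.1 Reaching a positive margin

We find a time $T_1$ with
$$p(T_1)\le K,\qquad\int_0^{T_1}\|q\|\,dt\le K,\qquad M(T_1)\ge\gamma/K.\tag{10}$$
Choose $p_0\in(0,1]$ so that $\|b_1\|\ge\beta:=\|b_1(0)\|/2$ within distance $p_0$ of $W(0)$. While $p$ goes from $p_0/2$ to $p_0$, (8) shows that $M$ gains at least $\gamma\beta p_0/4$.

**Large margin: $\gamma\ge K_0\log^{3/2}(4n)$.** Form $W^*$ from $W(0)$ by adding
$$\frac{\log(4n)}{\gamma_B\|b_1(0)\|^2}\,b_1(0)\bar w^\top$$
to its first layer. Then $\hat L(W^*)\le1/4$. For large $K_0$, we also have $\sigma:=\|W^*-W(0)\|\le\log(4n)/(\beta\gamma)\le1$.

Let $t_1$ be the first time at which $\hat L=1/2$ or $p=p_0/2$. The loss is convex in $\bar\theta$, with gradient $-q$. Taylor's formula for $\bar\theta(W)$ therefore gives, on $[0,t_1]$,
$$\frac d{dt}\|W-W^*\|^2\le2\big(\hat L(W^*)-\hat L(W)\big)+K\|q\|\|W-W^*\|^2\le-\hat L(W)+K\|q\|\|W-W^*\|^2.$$
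Since $\int_0^{t_1}\|q\|\le p_0/\beta$, Grönwall's inequality yields $\int_0^{t_1}\hat L\le K\sigma^2$. Hence $t_1\le K\sigma^2$.

Set $t_0=\sigma^2/n$. By Cauchy–Schwarz, (5) and integration by parts,
$$p(t_1)^2\le\int_0^{t_1}(t+t_0)\|\dot W\|^2dt\int_0^{t_1}\frac{dt}{t+t_0}\le\Big(t_0n\log2+\int_0^{t_1}\hat L\Big)\log(1+Kn)\le\frac{K\log^3(4n)}{\gamma^2}.$$
For large $K_0$ this is less than $p_0^2/4$. Thus $\hat L(t_1)=1/2$ and $M(t_1)>0$. The time at which $p=p_0$ then satisfies (10).

**General case.** Let $L_*=\min_v\sum_i\ell(y_iv)$ be the loss of the best constant predictor. For $p\le p_0/2$ we have $\|\bar\theta\|\le Kp$. Convexity, applied against that predictor, gives
$$\hat L-L_*\le K\|q\|(p+1/B).$$
Since $-d\hat L/dt\ge\beta\|q\|\dot p$ and $\hat L$ decreases, integration yields
$$\big(\hat L-L_*\big)_+\Big|_{p=p_0/2}\cdot\frac\beta K\log(1+Bp_0/2)\le n\log2.$$
So $\hat L\le L_*+o(1)$ at $p=p_0/2$, as $B\to\infty$. The gain in $M$ noted above then ensures that, for $B\ge K$, we have $\hat L\le L_*-1/K$ once $p\ge p_0$.

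Because $\ell$ is 1-Lipschitz, $\hat L\ge L_*-nR\|\theta\|$. Hence $\|\theta\|\ge1/K$ once $p\ge p_0$, and so $\|b_1\|\ge1/(K(1+p))$ at all times. Now (8) gives $M\ge-K+K^{-1}\log(1+p)$. The first time at which $M=\gamma$ satisfies (10).

### B.2 Approaching the SVM margin

By (9) and (10), at time $T_1$ all layer norms lie in $[1/K,K]$, and $\Gamma\ge\gamma/K$. Afterwards the norms increase and their squares differ by constants, so all are within a factor $K$ of $a$. By (9) and Lemma 1,
$$\|b_1\|\ge\Gamma\Pi/(\gamma a)\ge a^{L-1}/K.\tag{11}$$

Let $U_l=D_lW_lD_{l-1}$. Then $\dot U_l=\dot W_l$, and $\dot U_lU_l^\top=b_l(H_lq)^\top=U_{l+1}^\top\dot U_{l+1}$. Therefore
$$U_lU_l^\top-U_{l+1}^\top U_{l+1}\ \text{ is constant in time.}\tag{12}$$
Consider the scalars $U_L\cdots U_{k+1}(U_kU_k^\top)^kU_{k+1}^\top\cdots U_L^\top$ for $k=1,\dots,L$. The first is $\|\bar\theta\|^2$ and the last is $\|U_L\|^{2L}$. By (12), consecutive ones differ by at most $Ka^{2L-2}$. Both $\|U_L\|^{2L}$ and $\Pi^2$ are within $Ka^{2L-2}$ of $a^{2L}$. Hence
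$$\|\bar\theta\|/\Pi\ge1-K/a^2.$$

Now use (7) for $l\ge2$. For $l=1$, use $\|\dot W_1\|^2\ge\gamma_Bg(M)\|b_1\|\dot a$ instead. This gives $\frac d{dt}\log(\Gamma a)\ge\gamma_B\|b_1\|\dot a/M$. Since $\|b_1\|a\ge\|\bar\theta\|$,
$$\frac d{dt}(\Gamma a)\ge\gamma_B\frac{\|b_1\|a}{\Pi}\,\dot a\ge\gamma_B\Big(1-\frac K{a^2}\Big)\dot a.$$
Integrating from $T_1$ gives $\Gamma\ge\gamma_B(1-K/a)$. Let $T\ge T_1$ be the time at which $a=2K/\xi$. For $B\ge R/\xi$ we obtain $\Gamma(T)\ge(1-\xi)\gamma$.

We record two bounds for the next step. On $[T_1,T]$, inequalities (8), (9) and (11) give $a^{L-2}\|q\|\le K\dot p/a\le K\dot M/M$. Also $M(T)/M(T_1)\le K\xi^{-L}$. Together with (10),
$$\sup_{[0,T]}\|W\|\le K/\xi,\qquad\int_0^T\lambda\,dt\le K\log(1/\xi),\quad\text{where }\lambda:=(1+\|W\|)^{L-2}\|q\|.\tag{13}$$

### B.3 The activation pattern is fixed up to time $T$

For $0<l<L$, let $J_l$ exchange the two halves of layer $l$. It commutes with $D_l$. Put $J_0=\operatorname{diag}(1,-I_d)$ and $J_L=-1$. The map
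$$(\mathcal JW)_l=J_lW_lJ_{l-1}$$
is an orthogonal involution. It fixes $W(0)$, preserves $\theta$, and changes the sign of $\theta_0$.

Write $W=S+E$ with $\mathcal JS=S$ and $\mathcal JE=-E$, so that $E(0)=0$. At a given time, let $\Phi(\cdot)=\langle q_x,\theta(\cdot)\rangle$ with $q$ held fixed. By symmetry, $\theta_0(S)=0$, the vector $\nabla\Phi(S)$ is fixed by $\mathcal J$, and $\nabla\theta_0(S)$ is negated by $\mathcal J$. Taylor expansion at $S$ gives
$$\dot W=\nabla\Phi(S)+q_0\nabla\theta_0(S)+O(K\lambda\|E\|).$$
Project onto the two eigenspaces of $\mathcal J$, and expand $\theta_0(S+E)$ as well. We get
$$\dot S=\nabla\Phi(S)+O(K\lambda\|E\|),\qquad\frac12\frac d{dt}\|E\|^2\le q_0\,\theta_0(W)+K\lambda\|E\|^2.\tag{14}$$

All examples with one of the two labels have loss at least $B|\theta_0|-R\|\theta\|$. There are at least $n/3$ of them, and $\hat L\le n\log2$. Thus
$$|\theta_0|\le(R\|\theta\|+3)/B\le\xi^{-K}R/B,$$
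where in the large-margin case we used $R\ge\gamma\ge1$. Grönwall's inequality and (13) now give $\|E\|^2\le\xi^{-K}R/B$ on $[0,T]$.

Let $\pi_l(W)=W_lH_{l-1}e_0$ be the preactivation produced by the constant input. We claim that its derivative at $S$ in the direction $\nabla\Phi(S)$ is zero. Block $k$ of that direction is $b_k(H_{k-1}(0,q_x))^\top$, and in the derivative it acts on the vector $H_{k-1}e_0$. At $S$ we have $J_{k-1}H_{k-1}=H_{k-1}J_0$. So $H_{k-1}e_0$ and $H_{k-1}(0,q_x)$ lie in the $+1$ and $-1$ eigenspaces of $J_{k-1}$, respectively. They are orthogonal, which proves the claim.

It follows from (13), (14) and the bound on $E$ that
$$\|\pi_l(W(t))-\pi_l(W(0))\|\le\xi^{-K}\sqrt{R/B}\qquad(t\le T).$$
Also $\|B^{-1}W_lH_{l-1}\bar x_i-\pi_l(W)\|\le\xi^{-K}R/B$. For $l<L$, no coordinate of $\pi_l(W(0))$ vanishes. After a final increase of $K$, the condition $B\ge\xi^{-K}R$ therefore ensures that every $W_lH_{l-1}\bar x_i$ has the same strict signs as $\pi_l(W(0))$.

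By induction over layers, the ReLU and linear networks agree on the sample in a neighborhood of this path. There the differential inclusion is a smooth ODE. Hence every ReLU gradient flow equals the linear flow on $[0,T]$. ∎

### B.4 The linear phase ends

Suppose that no preactivation at a training point ever vanishes. Then the flow is the linear flow for all time. By (12), Weyl's inequality and $\operatorname{rank}U_L\le1$, the second singular value of $U_1$ stays bounded. Write $U_1=kk'^\top+O(1)$, with $\|k\|=1$ and $\langle b_1,k\rangle\ge0$.

Since $y_ib_1^\top U_1\bar x_i\ge M\ge\Gamma\|b_1\|a$ and $a\to\infty$, we get $y_i\langle k',\bar x_i\rangle\to\infty$ for every $i$. Some coordinate of $k$ has modulus at least $m^{-1/2}$. At large times, that coordinate of $U_1\bar x_i$ is negative for one of the two labels. This contradicts $U_1\bar x_i=\phi(W_1\bar x_i)\ge0$.

## Appendix C. Proof of Lemma 3

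Let $r_i=y_i-v-u\tilde y_i$. The normal equations of (3) are
$$\hat{\mathbb E}r=0,\qquad\hat{\mathbb E}r\tilde y=u/s.\tag{15}$$
The penalty shrinks the least-squares slope toward zero. So each fitted value $v\pm u$ is a convex combination of $\hat{\mathbb E}y$ and the mean label of the corresponding cluster. It therefore lies in $[-1,1]$, which gives $y_ir_i=|r_i|$.

Put $G=N^\top N$. In $\mathbb R^{n+1}$, define
$$\hat x_i=\tilde y_i\|\mu\|e_0+\sqrt\tau\,e_i,\qquad\zeta=\big(u/\|\mu\|,\ r_1/\sqrt\tau,\dots,r_n/\sqrt\tau\big).$$
Then $x_i=N\hat x_i$, $\langle\zeta,\hat x_i\rangle=y_i-v$ and $\|\zeta\|^2=nQ/\tau$. The affine function $\langle NG^{-1}\zeta,x\rangle+v$ interpolates the labels. Hence $\gamma>0$ and
$$\gamma^{-2}\le\zeta^\top G^{-1}\zeta\le\|\zeta\|^2/(1-\varepsilon).\tag{16}$$

**Reduction to two parameters.** Put $\Xi=VN$, and define $\omega$ by $\|\Xi\|^2=(1+\omega)\|\zeta\|^2$. Write $\psi(\pm\mu)=v'\pm u'$, and let
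$$\Delta_i=y_i\big(v-v'+(u-u')\tilde y_i\big).$$
The Lipschitz property gives
$$\|V\mu\|\ge|u'|,\qquad\|Vz_i\|\ge\big(1-y_i\psi(\tilde y_i\mu)\big)_+=(|r_i|+\Delta_i)_+.$$
We use the elementary bounds $(|r|+\Delta)_+^2\ge r^2+2|r|\Delta+\Delta_+^2$ and $u'^2\ge u^2+2u(u'-u)$. The linear terms cancel by (15), leaving
$$(1+\omega)Q=\frac{\|V\mu\|^2}s+\hat{\mathbb E}\|Vz\|^2\ \ge\ Q+\hat{\mathbb E}\Delta_+^2.$$
Thus $\omega\ge0$, and $(1+\varepsilon)\|V\|^2\ge\|\Xi\|^2\ge nQ/\tau$.

By (2), each cluster contains at least $n/5$ correctly labeled examples. On these, $\Delta_i$ equals $u+v-\psi(\mu)$ in the positive cluster and $u-v+\psi(-\mu)$ in the negative one. Since $Q\le1$,
$$\min\{\psi(\mu),-\psi(-\mu)\}\ge u-|v|-\sqrt{5\omega}.\tag{17}$$

**A first-order bound on $\omega$.** The matrix $NG^{-1}N^\top$ is an orthogonal projection. The assumed upper bound on $\|V\|$ and (16) therefore give
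$$\operatorname{tr}(\Xi G^{-1}\Xi^\top)\le\|V\|^2\le(1+\varepsilon^2)\,\zeta^\top G^{-1}\zeta.\tag{18}$$
Hence $1+\omega\le(1+\varepsilon^2)(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. With (17), this settles the case $s>1/10$.

**A second-order bound when $s\le1/10$.** We first show that $\Xi$ is close to rank one. Here $|u|\le s$ and $|v|\le2c$, so $|r_i|\le5/4$. By (15),
$$\sum_ir_i\hat x_i=\tau\zeta,\qquad\sum_{y_i=1}|r_i|=\sum_{y_i=-1}|r_i|=\tfrac12\tau\|\zeta\|^2.$$
Draw independently an index $i$ with label $+1$ and an index $j$ with label $-1$, with probabilities proportional to $|r_i|$ and $|r_j|$. The vector $Z=\hat x_i-\hat x_j$ has mean $2\zeta/\|\zeta\|^2$. Since $\langle\zeta,Z\rangle=2$ always, its covariance $\Sigma$ satisfies $\Sigma\zeta=0$. The Gram matrix of the $\hat x_i$ has operator norm $\tau(1+s)$, so
$$\Sigma\preceq\frac2{\tau\|\zeta\|^2}\sum_i|r_i|\hat x_i\hat x_i^\top\preceq\frac{5(1+s)}{2\|\zeta\|^2}I\preceq\frac3{\|\zeta\|^2}I.$$

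Let $\hat\zeta=\zeta/\|\zeta\|$, and write $\Xi/\|\zeta\|=k\hat\zeta^\top+Y$ with $Y\hat\zeta=0$. Then $\|k\|^2+\|Y\|^2=1+\omega$. Since $\|\Xi Z\|\ge\psi(x_i)-\psi(x_j)\ge2$,
$$4\le\mathbb E\|\Xi Z\|^2\le4\|k\|^2+3\|Y\|^2.$$
It follows that $\|Y\|^2\le4\omega$ and $\big|\|k\|^2-1\big|\le3\omega$. Also $\|k\|^2\le1+\omega\le1.1$.

Put $\Omega=G^{-1}-I$, so that $\|\Omega\|_{\rm op}\le2\varepsilon$. Dividing (18) by $\|\zeta\|^2$ and expanding gives
$$\begin{aligned}\omega&\le(1-\|k\|^2)\,\hat\zeta^\top\Omega\hat\zeta-2k^\top Y\Omega\hat\zeta-\operatorname{tr}(Y\Omega Y^\top)+\varepsilon^2(1+2\varepsilon)\\&\le14\varepsilon\omega+10\varepsilon\sqrt\omega+2\varepsilon^2.\end{aligned}$$
As $\varepsilon\le1/30$, this implies $\sqrt\omega\le21\varepsilon$. Substituting into (17) completes the proof. ∎

## Appendix D. Proofs of the corollaries

*Proof of Corollary 1.* Let $C_1$ denote absolute constants. For a unit vector $k\in\mathbb R^n$, the variable $\|\sum_ik_iz_i\|^2$ has mean $\tau$. It is a sum of $d$ independent variables of bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net of size $9^n$ show that the Gram matrix of the $z_i$ is within $C_1\sqrt{dn}$ of $\tau I$ in operator norm. Bernstein's inequality also gives $\sum_i\langle z_i,\mu\rangle^2\le C_1n\|\mu\|^2$. Both bounds hold together with probability at least $1-e^{-n}\ge1-\delta$.

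Since $\tau\le C_1d$, we obtain $\|N^\top N-I\|_{\rm op}\le C_1\sqrt{dn}/\tau$. This is at most $c$ because $d\ge Cn$ and $\tau\ge\kappa d$. It is at most $cs$ because $n\|\mu\|^4\ge Cd$. So Assumption 1 holds. Assumption 2 follows from the hypotheses and the identity $ns^2=n^3\|\mu\|^4/\tau^2$.

For $\|V\|=1$, the singular value decomposition expresses $\|Vz\|^2$ as a convex combination of squared unit projections of $z$. Each projection has bounded sub-Gaussian norm. Jensen's inequality gives $\mathbb Ee^{\|Vz\|^2/C_0}\le2$, so $\Psi(r)\le2e^{-r^2/C_0}$. For standard Gaussian $z$, the function $\|Vz\|$ is 1-Lipschitz with mean at most one. Gaussian concentration gives $\Psi(r)\le e^{-(r-1)_+^2/2}$. ∎

*Proof of Corollary 2.* Assign duration $\alpha$ to each epoch, and interpolate linearly between the ends of epochs. Stop the curve if it exceeds the radius allowed by (6) on $[0,T']$ by one. The stopped curves are uniformly Lipschitz, and iterates within an epoch stay within $O(\alpha)$ of them.

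Along any sequence $\alpha\to0$, a subsequence of these curves converges uniformly, with weakly convergent velocities. Each velocity is a sum over $i$ of elements of $g_iy_i\mathcal G_i$, evaluated within $O(\alpha)$ of the curve. By upper semicontinuity, convexity and Mazur's lemma, the limit is a gradient flow. By (6), the stopping rule is therefore inactive for small $\alpha$.

Every gradient flow has $\Gamma\ge(1-\xi)\gamma$ on $[T,T']$, where $\xi=\varepsilon^2/8$. By continuity, SGD has $\Gamma\ge(1-\frac32\xi)\gamma$ there for all small $\alpha$. This implies (4), which gives interpolation and the test bound.

To continue indefinitely, restart this argument from the current iterate on successive unit time intervals. By Lemma 1, the step size on the $j$-th interval can be chosen so that $\Gamma$ drops by at most $2^{-j-1}\xi\gamma$ on it. The total drop is at most $\xi\gamma/2$, so (4) holds at every later step. The elapsed time is infinite, and hence so is the sum of the step sizes. ∎
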